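\documentclass[11pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\allowdisplaybreaks[1]

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bzeta}{\bm{\zeta}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\rvA}{\mathsf{A}}
\newcommand{\rvC}{\mathsf{C}}
\newcommand{\rvV}{\mathsf{V}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
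\newcommand{\rmP}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{The Third-Order Term of Threshold Decoding\\ for the AWGN Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
On the additive white Gaussian noise channel, maximum-likelihood decoding attains the third-order term $\frac12\log n$. This paper determines how many likelihood thresholds are needed to do the same. The decoder runs through a fixed list of tests, with $\kappa\ge1$ tests per message on average, and stops at the first one that accepts. Each test compares the likelihood of one codeword with a threshold that depends on the output only through its norm. For a fixed average error probability and a maximal or equal power constraint, the best code has third-order term $\frac12\log n-\ell_\kappa+O(1)$, uniformly in $\kappa$. Here $\ell_\kappa$ is the $\kappa$-fold iterated logarithm of $\sqrt n$, interpolated linearly between integers. Thus one test per message loses the whole logarithmic term, whatever the codebook, two tests lose $\log\log n$, and $\log^*n-O(1)$ tests are necessary and sufficient for a bounded loss. For equal-power codes at a fixed rate $R$ strictly between the critical rate and capacity, the number of tests per message needed to attain the optimal error probability within a constant factor is asymptotic to $\log n/\log(1/|E'(R)|)$, where $E$ is the reliability function.
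\end{abstract}

\section{Introduction}
Let $M^*(W^n,\eps,P)$ be the largest size of a code for $n$ uses of the additive white Gaussian noise (AWGN) channel with signal-to-noise ratio $P$ and average error probability at most $\eps\in(0,1)$. Its asymptotic expansion is
\begin{equation}
\log M^*(W^n,\eps,P)=\rvA_n+O(1),\qquad \rvA_n:=n\rvC(P)+\sqrt{n\rvV(P)}\,\Phi^{-1}(\eps)+\frac12\log n, \label{eqn:known}
\end{equation}
where $\Phi$ is the standard Gaussian distribution function and, in nats,
\begin{equation}
\rvC(P)=\frac12\log(1+P),\qquad \rvV(P)=\frac{P(P+2)}{2(P+1)^2}.
\end{equation}
The second-order term is due to Hayashi~\cite{Hayashi09} and Polyanskiy-Poor-Verd\'u~\cite{PPV10}. The latter paper also contains the upper bound in \eqref{eqn:known} and a lower bound that is smaller by $\frac12\log n$. Tan and Tomamichel~\cite{TanTom} closed this gap. Later work has narrowed the range of the constant term~\cite{YKE22,Taricco}.

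The two lower bounds come from different decoders. The decoder in~\cite{PPV10}, like that of Feinstein~\cite{Feinstein}, compares the likelihood ratio of each codeword with a threshold and outputs the first codeword that passes. It extracts one bit from each likelihood. The decoder in~\cite{TanTom} maximizes the likelihood, and the analysis divides the range of the log-likelihood ratio into infinitely many slices of constant width. Yavas, Kostina and Effros~\cite[Section~III-B]{YKE20}, who extended that analysis to multiple access, describe the change of decoder as essential to their third-order term. However, the comparisons of which we are aware, including the study of threshold decoders in~\cite{MGiF}, are between achievability bounds. They leave open whether a well-designed codebook could attain $\frac12\log n$ with a single threshold. They also do not say what happens between one threshold and infinitely many.

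In this paper we ask how finely the decoder has to resolve the likelihood when the codebook may be optimized for it. We allow any fixed list of threshold tests, provided that the thresholds depend on the output only through its norm. With one, two and three tests per message, the optimal third-order terms are, up to $O(1)$,
\begin{equation}
0,\qquad \frac12\log n-\log\log n,\qquad \frac12\log n-\log\log\log n,
\end{equation}
and each further test adds one more logarithm. We also answer the corresponding question for the prefactor of the error probability of equal-power codes at high rates. The direct parts are short random coding arguments. The converses apply to all codebooks, and rest on a geometric fact: equal spherical caps must overlap \emph{far from their rims}, about as often as randomly placed caps do.

\section{Problem Setup and Definitions}
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\phi=\Phi'$. The channel $W^n$ maps $\bx\in\bbR^n$ to $\bY=\bx+\bZ$, where $\bZ$ is a standard Gaussian vector. A codebook $\bx(1),\ldots,\bx(M)$ satisfies the \emph{maximal power constraint} if $\|\bx(m)\|^2\le nP$ for all $m$, and the \emph{equal power constraint} if equality holds for all $m$. Messages are equiprobable.

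A \emph{threshold test} is a pair $(m,\psi)$, where $m$ is a message and $\psi:(0,\infty)\to[-\infty,\infty]$ is measurable. It \emph{accepts} the output $\by$ if
\begin{equation}
\ip{\bx(m)}{\by}\ge\psi(\|\by\|). \label{eqn:test}
\end{equation}
This covers tests on the distance or the angle between $\by$ and $\bx(m)$. It also covers tests on $W^n(\by|\bx(m))/Q(\by)$ for any spherically symmetric density $Q$, and hence tests on the decoding metrics of~\cite{PPV10} and~\cite{TanTom}.

For real $\kappa\ge1$, a \emph{$\kappa$-threshold decoder} is an ordered list of at most $\kappa M$ threshold tests. It outputs the message of the first test that accepts, and declares an error if there is none. The list may be tailored to the codebook. Different messages may have different thresholds and different numbers of tests, and the order is arbitrary.

Let $M^*_\kappa(W^n,\eps,P)$ be the largest size of a maximal-power codebook for which some $\kappa$-threshold decoder has average error probability at most $\eps$. Let $\rmP^*_{\rme,\kappa}(M,n)$ be the infimum of the average error probability over equal-power codebooks of size $M$ and $\kappa$-threshold decoders. The same infimum over unrestricted decoders is denoted by $\rmP^*_{\rme}(M,n)$.

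Finally, define
\begin{equation}
\ell_0:=\sqrt n,\qquad \ell_{k+1}:=\log\max\{\ell_k,1\},
\end{equation}
and extend $k\mapsto\ell_k$ to real arguments by linear interpolation. We often use that $\ell_{k+1}\le\ell_k/\rme$ for integers $k$. As usual, $\log^*n$ is the number of logarithms needed to bring $n$ down to at most $1$.

\section{Main Results and Remarks}
\begin{theorem}\label{thm:main}
Fix $0<\eps<1$ and $P\in(0,\infty)$. As $n\to\infty$,
\begin{equation}
\log M^*_\kappa(W^n,\eps,P)=n\rvC(P)+\sqrt{n\rvV(P)}\,\Phi^{-1}(\eps)+\frac12\log n-\ell_\kappa+O(1), \label{eqn:main}
\end{equation}
uniformly over all real $\kappa\ge1$. The same expansion holds under the equal power constraint.
\end{theorem}

For the second result, let $E(R)$ be Shannon's sphere-packing exponent~\cite{Sha59}, recalled in \eqref{eqn:E}. The rates strictly between the critical rate and capacity are those for which $0<|E'(R)|<1$.

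\begin{theorem}\label{thm:pre}
Fix $P\in(0,\infty)$ and a rate $R$ strictly between the critical rate and $\rvC(P)$. Put $s:=|E'(R)|$ and $M:=\lceil\rme^{nR}\rceil$. Let $\kappa=\kappa_n\ge1$ satisfy $\kappa_n\log(1/s)/\log n\to\alpha$. Then
\begin{equation}
\frac{\rmP^*_{\rme,\kappa}(M,n)}{\rmP^*_{\rme}(M,n)}=
\begin{cases}
\exp\big(n^{1-\alpha+o(1)}\big)&\text{if }0\le\alpha<1,\\
O(1)&\text{if }\alpha>1.
\end{cases}
\end{equation}
\end{theorem}

Several comments are in order.
\begin{enumerate}
\item Since $\ell_1=\frac12\log n$, the third-order term for $\kappa=1$ is $O(1)$. The lower bound of~\cite{PPV10} is therefore tight for the kind of decoder used to prove it. For $1\le\kappa\le2$ the third-order term is
\begin{equation}
(\kappa-1)\Big(\frac12\log n-\log\log n\Big)+O(1),
\end{equation}
so every coefficient of $\log n$ between $0$ and $\frac12$ occurs. Because \eqref{eqn:main} is uniform in $\kappa$, the expansion \eqref{eqn:known} is attained if and only if $\kappa\ge\log^*n-O(1)$.

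\item For an integer $k$, consider a decoder that quantizes every log-likelihood ratio by the same $k$ thresholds, which may depend on $\|\by\|$, and selects a codeword in the highest occupied cell above the lowest threshold. If ties are broken by index, this is a $k$-threshold decoder. Breaking ties uniformly at random amounts to averaging over orderings, and declaring an error on ties is no better. Our direct parts use common thresholds when $\kappa=k$ and count all ties as errors. Hence both theorems hold for quantized metrics under each of these three tie rules.

\item Some restriction on the thresholds is needed. If $Q$ were arbitrary, one could take $Q(\by)\propto\max_mW^n(\by|\bx(m))$, the choice that makes the meta-converse tight~\cite{VV16}. One test per message would then implement maximum-likelihood decoding. The same is true if a threshold may be set to the largest likelihood seen so far. The theorems concern the resolution of the decoding metric, and are not lower bounds on computation.

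\item The geometric input is Lemma~\ref{lem:caps}. The unavoidable overlap in partial coverings was studied by Erd\H{o}s, Few and Rogers~\cite{EFR}. Hoehner and Kur~\cite{HK} obtained the sharp asymptotic bound for antipodal families of $\rme^{o(\sqrt n)}$ caps of total area one, by replacing caps with Gaussian half-spaces. Mulgund~\cite{Mulgund} proved a sharp comparison for unions of Gaussian half-spaces with a common threshold. These results bound the measure of a union, which in high dimension is decided near the rims of the caps. We need exponentially many caps, a total area that may tend to zero, and overlap at a prescribed depth, because the channel output usually lies deep inside the cap of the transmitted codeword when it lies there at all. Our proof views the code from a random base point, as in the Elias-Bassalygo argument~\cite{Bassalygo}, and passes to half-spaces only locally. It then uses log-concavity of sections together with a barycenter, a combination familiar from the work of Szarek and Werner~\cite{SW}.

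\item Tan and Tomamichel~\cite[Section~III]{TanTom} point to an analogy between the third-order term and the prefactor $n^{-(1+s)/2}$ of $\rmP^*_\rme(M,n)$. The two place quite different demands on the decoder: about $\log^*n$ thresholds for the former, and order $\log n$ for the latter. The score of the transmitted codeword, defined below, has a nearly flat density in the first regime and a density growing like $\rme^{sv}$ in the second. A threshold at $a$ can therefore be followed by one near $\rme^a$ in the first regime, but only by one near $a/s$ in the second. Nested logarithms also arise for feedback codes with finitely many decoding times~\cite{YKE24}. There they come from the spacing of the times, and they affect the second-order term.
\end{enumerate}

\section{Proof of Theorem~\ref{thm:main}}
We prove the direct part with equal-power codes and the converse for maximal-power codes, which covers both constraints. Throughout, $n$ is large and $\frac1n\log M$ lies in a fixed compact subset of $(0,\infty)$. The positive constants $c$ and $C$ may change from line to line. They never depend on $n$, $\kappa$ or the code. The symbol $\asymp$ denotes equality up to such constant factors.

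\subsection{The Score Of A Codeword}
The inner product of a fixed unit vector with a uniformly random one has density $f(\rho)=c_n(1-\rho^2)^{(n-3)/2}$, where $c_n\asymp\sqrt n$. Let $\Omega(\rho):=\int_\rho^1f$ be the normalized area of a cap. An integration by parts gives $\Omega(\rho)=\frac{1-\rho^2}{n\rho}f(\rho)(1+O(1/n))$, uniformly on compact subsets of $(0,1)$; see also~\cite{Sha59}. Consequently,
\begin{equation}
-\log\Omega(\rho)=\frac n2\log\frac1{1-\rho^2}+\frac12\log n+O(1),\qquad
\lambda(\rho):=\frac{f(\rho)}{\Omega(\rho)}=\frac{n\rho}{1-\rho^2}+O(1). \label{eqn:cap}
\end{equation}
Write $\hat\bx=\bx/\|\bx\|$, and assign an arbitrary direction to a zero codeword. The \emph{score} of message $m$ is
\begin{equation}
S_m(\by):=-\log\big(M\,\Omega(\ip{\hat\bx(m)}{\hat\by})\big).
\end{equation}
Let $\rho(v)$ be the cosine that corresponds to score $v$, so that $\Omega(\rho(v))=\rme^{-v}/M$ and $\rho'(v)=1/\lambda(\rho(v))$. On each sphere $\|\by\|=r$, the test \eqref{eqn:test} takes the form $S_m(\by)\ge a$, apart from a null set. We call $a\in[-\infty,\infty]$ its \emph{threshold at radius $r$}.

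Let $S$ be the score of the transmitted codeword, and let $x$ be the norm of that codeword. If $\chi_n$ denotes the density of $\|\bZ\|$, then the pair $(\|\bY\|,S)$ has density
\begin{equation}
g_x(r,v)=\chi_n(r)\,\frac{\rme^{-v}}{M}\,\exp\Big(xr\rho(v)-\frac{x^2}2\Big). \label{eqn:joint}
\end{equation}
Indeed, the first two factors give the density of the pair under pure noise, and the third is the likelihood ratio. Put $T_x(v):=\Pr(S<v)$, and write $T$ for $T_{\sqrt{nP}}$.

\begin{lemma}\label{lem:normal}
Let $\log M=\rvA_n-\Delta$ with $|\Delta|\le\log n$, and put $\gamma_n:=\phi(\Phi^{-1}(\eps))/\sqrt{n\rvV(P)}$. Uniformly over $0\le v\le\log n$,
\begin{equation}
T(v)=\eps+\gamma_n(v-\Delta)+O(n^{-1/2}). \label{eqn:normal}
\end{equation}
Moreover, $T_x(v)\ge T(v)$ if $x\le\sqrt{nP}$, and $T_x(0)\ge\eps+c$ if $x\le\sqrt{nP}-1$.
\end{lemma}

\begin{proof}
Let $Z_1$ be the noise component along the codeword, let $Z_\perp$ be the norm of the remaining noise, and put $q:=\rho(v)^2/(1-\rho(v)^2)$. Then $S<v$ if and only if $x+Z_1<\sqrt q\,Z_\perp$. This gives the monotonicity in $x$. By the Berry-Esseen theorem for $Z_\perp^2$, the distribution function of $Z_\perp-\sqrt n$ is uniformly within $O(n^{-1/2})$ of that of $\mathcal N(0,\frac12)$. Since $Z_1$ and $Z_\perp$ are independent,
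\begin{equation}
T_x(v)=\Phi\bigg(\frac{\sqrt{nq}-x}{\sqrt{1+q/2}}\bigg)+O(n^{-1/2}). \label{eqn:BE}
\end{equation}
By \eqref{eqn:cap}, we have $n\rvC(q)=n\rvC(P)+\sqrt{n\rvV(P)}\,\Phi^{-1}(\eps)+v-\Delta+O(1)$. A Taylor expansion around $q=P$ shows that for $x=\sqrt{nP}$ the argument of $\Phi$ in \eqref{eqn:BE} equals
\[
\Phi^{-1}(\eps)+\frac{v-\Delta}{\sqrt{n\rvV(P)}}+O(n^{-1/2}).
\]
This yields \eqref{eqn:normal}. Lowering $x$ by $1$ raises the argument by at least a positive constant, which yields the last claim.
\end{proof}

\subsection{Random Coding With Nested Cones}
Draw the codewords independently and uniformly from the sphere of radius $\sqrt{nP}$. Use tests $S_m(\by)\ge a$ whose thresholds do not depend on the radius, and list them in decreasing order of threshold. Given the transmitted codeword and the output, the probability that some other codeword has score at least $a$ is at most $\rme^{-a}$. Hence a message with thresholds $a_1>\cdots>a_k$ has ensemble error probability at most
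\begin{equation}
T(a_k)+\rme^{-a_1}+\sum_{j=2}^k\big(T(a_{j-1})-T(a_j)\big)\rme^{-a_j}. \label{eqn:rc}
\end{equation}

Let $K$ be the first integer with $\ell_K\le1$. It suffices to treat $\kappa\le K$. Put $k:=\lfloor\kappa\rfloor$. Give every message the thresholds $a_j:=2\ell_j$ for $1\le j<k$, and $a_k:=\ell_k$. Give $\lfloor(\kappa-k)M\rfloor$ of the messages the further threshold $a_{k+1}:=\ell_{k+1}$.

We have $\rme^{-a_1}\le n^{-1/2}$. By Lemma~\ref{lem:normal}, the $j$-th summand in \eqref{eqn:rc} is at most $Cn^{-1/2}\ell_{j-1}\rme^{-a_j}$. The factor $\ell_{j-1}\rme^{-a_j}$ equals $1/\ell_{j-1}$ for $j<k$, and equals $1$ for $j\in\{k,k+1\}$. These factors sum to at most $4$. Averaging over the messages, we find a codebook with error probability at most
\begin{equation}
\eps+\gamma_n(\ell_\kappa-\Delta)+Cn^{-1/2}.
\end{equation}
This is at most $\eps$ when $\Delta$ exceeds $\ell_\kappa$ by a sufficiently large constant. The direct part follows.

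\subsection{Overlap Of Caps At A Prescribed Depth}
The factor $\rme^{-a_j}$ in \eqref{eqn:rc} accounts for collisions with other codewords. The next lemma says that no arrangement of the codewords avoids them. It is proved in Appendices~\ref{app:gauss} and~\ref{app:caps}.

Given unit vectors $\bx_1,\ldots,\bx_N$ and $\rho\in(0,1)$, let $\calC_i$ be the cap of unit vectors $\by$ with $\ip{\bx_i}{\by}\ge\rho$. The \emph{depth} of $\by$ in $\calC_i$ is $\log\Omega(\rho)-\log\Omega(\ip{\bx_i}{\by})$. Let $h_i(v)$ be the probability that a uniformly random point of depth $v$ in $\calC_i$ belongs to $\bigcup_{j<i}\calC_j$.

\begin{lemma}\label{lem:caps}
Let $\rho$ lie in a fixed compact subset of $(0,1)$, and fix $\eta\in(0,1)$. There are $c,C>0$ with the following property. If $C\le D\le cn$ and the total area $\theta:=N\Omega(\rho)$ satisfies $\rme^{-D/\eta}\le\theta\le1$, then
\begin{equation}
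\frac1N\sum_{i=1}^N\int_{(1-\eta)D}^Dh_i(v)\,\rmd v\ge c\,\theta D\,\rme^{-CD^2/n}.
\end{equation}
\end{lemma}

\subsection{The Cost Of A Gap Between Thresholds}
Fix a codebook, a list of tests and a radius $r$. Let $e_m(v)$ be the error probability given that $m$ is sent, $\|\bY\|=r$ and $S=v$. We say that $m$ \emph{skips} the interval $(a,b]$ if, at radius $r$, it has a threshold that is at most $a$ and has none in $(a,b]$.

\begin{lemma}\label{lem:gap}
Fix $\eta\in(0,1)$. Let $0\le a<b\le cn$ and $D:=b-a\ge C$. Suppose that each message in a set $\calM$ of size $pM$ skips $(a,b]$, and that $p\rme^{-a}\ge\rme^{-D/\eta}$. Then
\begin{equation}
\frac1M\sum_{m\in\calM}\int_{b-\eta D}^be_m(v)\,\rmd v\ge c\,p^2\rme^{-a}D\,\rme^{-CD^2/n}. \label{eqn:gap}
\end{equation}
\end{lemma}

\begin{proof}
For each $m\in\calM$, mark its first test in the list with threshold at most $a$. Order $\calM$ by the positions of the marked tests. If $a<S_m(\by)\le b$, then the marked test is the first test of $m$ that accepts. If also $S_{m'}(\by)\ge a$ for an earlier $m'\in\calM$, then the marked test of $m'$ accepts before it, and the decoder does not output $m$.

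Given the message, $\|\bY\|$ and $S$, the direction of $\bY$ is uniform among the directions with that score. Thus $e_m(a+v)\ge h_m(v)$ for $0<v\le D$, where $h_m$ refers to the caps $\{S_m\ge a\}$, $m\in\calM$. These caps have total area $p\rme^{-a}$, and Lemma~\ref{lem:caps} gives \eqref{eqn:gap}.
\end{proof}

\subsection{The Lowest Threshold Of A Message}
We turn to the converse. Consider a maximal-power code with a $\kappa$-threshold decoder and average error probability at most $\eps$. Write $\log M=\rvA_n-\Delta$. We must show that $\Delta\ge\ell_\kappa-C$. We may assume $\Delta\le\ell_\kappa$, and \eqref{eqn:known} gives $\Delta\ge-C$. Hence Lemma~\ref{lem:normal} applies.

Call $m$ \emph{strong} if $\|\bx(m)\|\ge\sqrt{nP}-1$. Let $k_m$ be the number of tests of $m$. Fix a radius $r$, and let $a_m$ be the lowest threshold of $m$ at this radius, clipped to $[0,\sqrt n]$. If $k_m=0$, put $a_m:=\sqrt n$. Define
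\begin{equation}
B=B(r):=\frac1M\sum_{m\text{ strong}}\int_{a_m}^{\sqrt n}e_m(v)\,\rmd v.
\end{equation}
If $pM$ strong messages skip $(a,b]$, where $0\le a<b\le\sqrt n$, then
\begin{equation}
p\le C\sqrt{1+B}\,\Big(\frac{\rme^a}{b-a}\Big)^{1/2}. \label{eqn:skip}
\end{equation}
This follows from Lemma~\ref{lem:gap} with $\eta=\frac12$ when its hypotheses hold. When they fail, either $D<C$ or $p\rme^{-a}<\rme^{-2D}$, and in both cases $p^2\rme^{-a}D\le C$.

Let $k\ge1$ be an integer with $\ell_k>0$, and let $0\le a\le\ell_k$. A message with $k_m=k$ and $a_m\le a$ has at most $k-1$ thresholds above $a$. It therefore skips one of the $k$ disjoint intervals
\begin{equation}
\big(a,\tfrac12\ell_{k-1}\big]\qquad\text{and}\qquad\big(\tfrac12\ell_{j+1},\tfrac12\ell_j\big],\quad0\le j\le k-2.
\end{equation}
The first interval has length at least $\ell_{k-1}/8=\rme^{\ell_k}/8$. For the others, the last factor in \eqref{eqn:skip} is at most $2\ell_j^{-1/4}$. If $k\ge2$, geometric decay gives
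\[
\sum_{j=0}^{k-2}\ell_j^{-1/4}\le C\ell_{k-2}^{-1/4}=C\rme^{-\ell_{k-1}/4}\le C\rme^{-\ell_k/2}.
\]
We conclude that
\begin{equation}
\frac1M\big|\{m\text{ strong}:k_m=k,\ a_m\le a\}\big|\le C\sqrt{1+B}\;\rme^{(a-\ell_k)/2}. \label{eqn:tail}
\end{equation}

Only the average of the $k_m$ is constrained, so we replace $k\mapsto\ell_k$ by a supporting line. Put $k_0:=\lfloor\kappa\rfloor$. If $\ell_{k_0}<2$, let $L_k:=0$ for all $k$. Otherwise let
\begin{equation}
L_k:=\max\big\{0,\ \ell_{k_0}-(k-k_0)(\ell_{k_0}-\ell_{k_0+1})\big\}.
\end{equation}
We claim that
\begin{equation}
0\le L_k\le\log n,\qquad\frac1M\sum_mL_{k_m}\ge\ell_\kappa-2,\qquad
\frac1M\sum_{m\text{ strong}}(L_{k_m}-a_m)^+\le C\sqrt{1+B}. \label{eqn:L}
\end{equation}
Only the case $\ell_{k_0}\ge2$ needs proof. The first bound follows from $L_k\le(k_0+1)\ell_{k_0}\le2\ell_1$. The second holds because the line is decreasing, takes the value $\ell_\kappa$ at $\kappa$, and $\sum_mk_m\le\kappa M$.

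For the third bound, note that $L_k=0$ for $k\ge k_0+2$ and that $L_{k_0+1}=\ell_{k_0+1}>0$. For $0\le i\le k_0$ we have
\begin{equation}
\ell_{k_0-i}-L_{k_0-i}\ge(2^i-i-1)\,\ell_{k_0}\ge0. \label{eqn:slack}
\end{equation}
Messages without tests contribute nothing to the sum. Integrating \eqref{eqn:tail} over $0\le a\le L_k$ shows that those with $k$ tests contribute at most $C\sqrt{1+B}\,\rme^{(L_k-\ell_k)/2}$. By \eqref{eqn:slack}, these exponentials have a bounded sum over $1\le k\le k_0+1$. This proves \eqref{eqn:L}.

\subsection{Evaluating The Error Probability}
Correct decoding with a negative score is unlikely. For $v<0$, the likelihood ratio in \eqref{eqn:joint} is at most $\exp(r^2\rho(0)^2/2)$, whatever the norm $x$. The decoding regions are disjoint, so
\begin{equation}
\Pr(S<0,\ \text{correct})\le\frac1M\,\bbE\exp\Big(\frac{\rho(0)^2\|\bZ\|^2}2\Big)=\frac{\Omega(\rho(0))}{(1-\rho(0)^2)^{n/2}}\le\frac C{\sqrt n}, \label{eqn:neg}
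\end{equation}
where the last step uses \eqref{eqn:cap}.

Let $g^+(r)$ and $g^-(r)$ be the maximum and the minimum of $g_x(r,v)$ over $\sqrt{nP}-1\le x\le\sqrt{nP}$ and $0\le v\le\sqrt n$. In this range $\rho(v)=\sqrt{P/(1+P)}+O(n^{-1/2})$. With $z:=r-\sqrt{n(1+P)}$, we obtain from \eqref{eqn:cap} and \eqref{eqn:joint} that
\begin{equation}
\frac{\partial\log g_x}{\partial x}=r\rho(v)-x=O(1+|z|),\qquad
\frac{\partial\log g_x}{\partial v}=\frac{xr}{\lambda(\rho(v))}-1=O\Big(\frac{1+|z|}{\sqrt n}\Big).
\end{equation}
Hence $g^+\le\rme^{C(1+|z|)}g^-$. Also, $\sqrt n\,g^-(r)$ is at most the density of $\|\bY\|$ at $r$ for a codeword of full power. For such a codeword, $\|\bY\|$ is a $1$-Lipschitz function of $\bZ$ with $\bbE\|\bY\|^2=n(1+P)$. By Gaussian concentration, each exponential moment of $\big|\|\bY\|-\sqrt{n(1+P)}\big|$ is bounded in $n$. Therefore
\begin{equation}
\int_0^\infty\frac{g^+(r)^2}{g^-(r)}\,\rmd r\le\frac C{\sqrt n}. \label{eqn:ratio}
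\end{equation}

Let $m$ be strong, with norm $x$. Since $e_m(v)=1$ for $0\le v<a_m$, at every radius we have
\begin{equation}
\int_0^\infty g_x\,e_m\,\rmd v\ge\int_0^{L_{k_m}}g_x\,\rmd v-g^+\cdot(L_{k_m}-a_m)^++g^-\int_{a_m}^{\sqrt n}e_m\,\rmd v.
\end{equation}
Integrate over $r$ and sum over the strong messages. Then add the errors of all messages on the event $S<0$. By \eqref{eqn:L} and \eqref{eqn:neg},
\begin{align}
\eps\ge{}&\frac1M\sum_{m\text{ strong}}T_{\|\bx(m)\|}(L_{k_m})+\frac1M\sum_{m\text{ not strong}}T_{\|\bx(m)\|}(0)-\frac C{\sqrt n}\nonumber\\
&-\int_0^\infty\Big(Cg^+\sqrt{1+B}-g^-B\Big)\,\rmd r. \label{eqn:total}
\end{align}
By the inequality of arithmetic and geometric means, the last integrand is at most $C(g^+)^2/g^-$, whatever the value of $B(r)$. Its integral is thus at most $C/\sqrt n$ by \eqref{eqn:ratio}. By Lemma~\ref{lem:normal}, the term of message $m$ in either sum is at least $\eps+\gamma_n(L_{k_m}-\Delta)-C/\sqrt n$. Using \eqref{eqn:L} once more, we arrive at
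\begin{equation}
\eps\ge\eps+\gamma_n(\ell_\kappa-2-\Delta)-\frac C{\sqrt n}.
\end{equation}
Since $\gamma_n\asymp n^{-1/2}$, this gives $\Delta\ge\ell_\kappa-C$, and Theorem~\ref{thm:main} is proved.\qed

\section{Proof of Theorem~\ref{thm:pre}}
\subsection{Large Deviations Of The Score}
For $0<R\le\rvC(P)$, put $\rho_R:=\sqrt{1-\rme^{-2R}}$. The sphere-packing exponent is
\begin{equation}
E(R)=R+\frac P2-\max_{G>0}\Big\{\log G-\frac{G^2-1}2+\sqrt P\rho_RG\Big\}. \label{eqn:E}
\end{equation}
The maximizer is $G_R=\frac12\big(\sqrt P\rho_R+\sqrt{P\rho_R^2+4}\big)$, and differentiation gives
\begin{equation}
-E'(R)=\sqrt P\,G_R\,\frac{1-\rho_R^2}{\rho_R}-1. \label{eqn:slope}
\end{equation}
The right-hand side is strictly decreasing in $R$. Thus $E$ is strictly convex, and $E$ and $E'$ vanish at $\rvC(P)$.

We use two estimates of Shannon~\cite{Sha59}. First, the probability that the cosine of the angle between a full-power codeword and its output is below $\rho_{R'}$ is $\asymp n^{-1/2}\rme^{-nE(R')}$. This is Laplace's method applied to \eqref{eqn:joint}, and it is uniform for $R'$ in compact subsets of $(0,\rvC(P))$. Second, at the rates considered in the theorem,
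\begin{equation}
\rmP^*_\rme(M,n)\asymp\rmP_0:=n^{-(1+s)/2}\,\rme^{-nE(R)}.
\end{equation}
See~\cite[Section~III]{TanTom} for this form of the prefactor.

By \eqref{eqn:cap}, we have $\rho(v)=\rho_{R'}$ with $nR'=nR+v-\frac12\log n+O(1)$ when $0\le v=O(n)$. We claim that
\begin{equation}
T(v)\le C\,\rmP_0\,\rme^{sv}\qquad\text{for all }v\ge0. \label{eqn:Tv}
\end{equation}
By strict convexity, there is $R_1\in(R,\rvC(P))$ with $E(R)-s(R_1-R)<0$. For $v\le n(R_1-R)$, the claim follows from the first estimate and $E(R')\ge E(R)-s(R'-R)$. For larger $v$ we have $\rmP_0\rme^{sv}\ge1$.

\subsection{Geometrically Spaced Thresholds}
Put $k:=\lfloor\kappa\rfloor$ and fix $\delta>0$. Let $a_k:=1$ if $\alpha>1$, and $a_k:=n^{1-\alpha+\delta}$ if $\alpha<1$. Define $a_{j-1}:=a_j/s'$, where $s'\in(s,1)$ is so close to $s$ that $a_1/n\to\infty$. By \eqref{eqn:rc} and \eqref{eqn:Tv},
\begin{equation}
\rmP^*_{\rme,\kappa}(M,n)\le\rme^{-a_1}+C\,\rmP_0\Big(\rme^{sa_k}+\sum_{j=2}^k\rme^{-(1-s/s')a_j}\Big)\le C\,\rmP_0\,\rme^{sa_k}.
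\end{equation}
As $\delta$ is arbitrary, both upper bounds follow.

\subsection{Finding A Gap}
Let $\alpha<1$, and fix $\delta>0$ with $\alpha+2\delta<1$. Consider an equal-power code with a $\kappa$-threshold decoder, and a radius $r$ with $|r-\sqrt nG_R|\le1$. Put $x=\sqrt{nP}$. Stirling's formula, \eqref{eqn:joint} and \eqref{eqn:E} give $\log g_x(r,0)=-nE(R)+O(\log n)$. By \eqref{eqn:slope}, the derivative $xr/\lambda(\rho(v))-1$ of $\log g_x(r,v)$ is $s+o(1)$, uniformly for $0\le v\le n^{1-\delta}$. On this range, therefore,
\begin{equation}
g_x(r,v)\ge\rmP_0\exp\big((s-o(1))v-C\log n\big). \label{eqn:glow}
\end{equation}

Choose $s'\in(0,s)$ so close to $s$ that $(1/s')^{k+2}\le n^{\alpha+\delta}$ for large $n$. Choose $0<\eta<(1-s')/2$ with $s(1-\eta)>s'$. Put $b_j:=n^{1-\alpha-2\delta}(1/s')^j$ for $0\le j\le k+2$, so that $b_j\le n^{1-\delta}$.

At least $M/(k+2)$ messages have at most $k+1$ tests. Each of them has no threshold in at least one of the $k+2$ intervals $(b_j,b_{j+1}]$. Hence one of these intervals, say $(a,b]$ with $a=s'b$, contains no threshold of at least $2pM$ messages, where $p:=\frac12(k+2)^{-2}$.

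If at least $pM$ of these messages skip $(a,b]$, then Lemma~\ref{lem:gap} applies, because $D/\eta\ge2b\ge a+\log(1/p)$. Otherwise at least $pM$ of them have all their thresholds above $b$, and for these $e_m=1$ on $(a,b]$. In either case, since $b^2/n$ and $\log(1/p)$ are $o(b)$,
\begin{equation}
\frac1M\sum_m\int_{(1-\eta)b}^be_m(v)\,\rmd v\ge\rme^{-(s'+o(1))b}.
\end{equation}
Together with \eqref{eqn:glow}, this yields
\begin{equation}
\frac1M\sum_m\int g_x(r,v)\,e_m(v)\,\rmd v\ge\rmP_0\,\rme^{(s(1-\eta)-s'-o(1))b}\ge\rmP_0\exp\big(cn^{1-\alpha-2\delta}\big).
\end{equation}
The last bound is uniform in $r$. Integrating over $|r-\sqrt nG_R|\le1$ and letting $\delta\downarrow0$ proves Theorem~\ref{thm:pre}.\qed

\appendices
\numberwithin{equation}{section}

\section{Overlap of Gaussian Half-Spaces}\label{app:gauss}
We first prove an analogue of Lemma~\ref{lem:caps} for the standard Gaussian measure on $\bbR^d$, $d\ge2$. Constants in this appendix are absolute.

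\begin{lemma}\label{lem:gauss}
There are $c_0,t_0>0$ such that the following holds for $t\ge t_0$. For $1\le i\le N$, let $\bu_i$ be a unit vector, let $t_i\in[t,t+1]$ and $a_i\in[t+2,2t]$, and put $\calH_i:=\{\bxi:\ip{\bxi}{\bu_i}\ge t_i\}$. Write $p_i:=\Phi(-t_i)$ and $\calU_i:=\bigcup_{j<i}\calH_j$. With $\bzeta$ standard Gaussian in $\bu_i^\perp$, define
\begin{equation}
\omega_i:=\Pr\big(\bzeta+a_i\bu_i\in\calU_i,\ \|\bzeta\|^2\le d+4t^2\big).
\end{equation}
If $\Lambda:=\sum_ip_i\ge\rme^{-t^2/4}$, then $\sum_ip_i\omega_i\ge c_0\Lambda\min\{\Lambda,1\}$.
\end{lemma}

\begin{proof}
It suffices to find $\eta_0>0$ such that, for large $t$, every such family of half-spaces satisfies
\begin{equation}
\rme^{-t^2/3}\le\Lambda\le\eta_0\quad\Longrightarrow\quad\max_i\omega_i>\eta_0\Lambda. \label{eqn:claim}
\end{equation}
To see this, put $\Lambda':=\min\{\Lambda/4,\eta_0/2\}$. Suppose that the indices with $\omega_i\le\eta_0\Lambda'$ had total weight $\sum p_i\ge\Lambda/2$. Since $p_i\le\rme^{-t^2/2}$, some of them would form a subfamily of weight between $\Lambda'$ and $2\Lambda'$. Passing to a subfamily can only decrease each $\omega_i$, so this contradicts \eqref{eqn:claim}. Hence $\sum_ip_i\omega_i\ge\eta_0\Lambda'\Lambda/2$, as required.

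Assume now that $\rme^{-t^2/3}\le\Lambda\le\eta_0$ and that $\omega_i\le\eta_0\Lambda$ for all $i$. We derive a contradiction for small $\eta_0$ and large $t$. Let $\nu$ be the Gaussian measure restricted, without normalization, to the ball $\|\bxi\|^2\le d+4t^2$. Put $\calA_i:=\calH_i\setminus\calU_i$ and
\begin{equation}
q_i:=\nu(\calA_i),\qquad Q_i:=\sum_{j<i}q_j,\qquad\bb_i:=\int_{\calA_i}\bxi\,\rmd\nu,\qquad\bB_i:=\sum_{j<i}\bb_j,\qquad\beta_i:=\ip{\bb_i}{\bu_i}.
\end{equation}
Thus $Q_i=\nu(\calU_i)$ and $\bB_i=\int_{\calU_i}\bxi\,\rmd\nu$. We bound $\Sigma:=\sum_i\beta_i\ip{\bu_i}{\bB_i}$ from both sides.

\emph{Step 1: Sections.} Fix $i$. For $0\le g\le2t$, let $m_g$ be the probability of the event $\|\bzeta\|^2\le d+4t^2-g^2$. The median of a chi-square variable is below its mean, so $m_g\ge\frac12$. Let $F_g(v)$ be the conditional probability that $\bzeta+v\bu_i\in\calU_i$, given this event. The complement of $\calU_i$ is convex, and marginals of log-concave functions are log-concave~\cite{Prekopa}. Hence $v\mapsto1-F_g(v)$ is log-concave.

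By assumption, $m_gF_g(a_i)\le\eta_0\Lambda$. The Gaussian measure of $\calU_i$ is at most $\Lambda$, and $\Phi(-1)>\frac17$. So there is $v_0\le-1$ with $\Pr(\bzeta+v_0\bu_i\in\calU_i)\le7\Lambda$. Log-concavity between $v_0$ and $a_i$ gives
\begin{equation}
F_g(v)\le14\Lambda\qquad\text{for }-1\le v\le a_i. \label{eqn:sections}
\end{equation}
Since $a_i\ge t_i+1$, we have $\Phi(-a_i)\le\rme^{-t}p_i$. It follows that
\begin{equation}
\nu(\calH_i\cap\calU_i)\le\int_{t_i}^{a_i}m_gF_g(g)\phi(g)\,\rmd g+\Phi(-a_i)\le\delta p_i,\qquad\delta:=14\Lambda+\rme^{-t}. \label{eqn:delta}
\end{equation}
Also $\nu(\calH_i)\ge(1-\rme^{-t})p_i/2$ and $\beta_i\le\phi(t_i)\le2tp_i$. Consequently,
\begin{equation}
p_i/4\le q_i\le\beta_i/t\le2p_i. \label{eqn:weights}
\end{equation}

\emph{Step 2: An upper bound on $\Sigma$.} For $0\le g\le t$, write $F_\pm:=F_g(\pm g)$ and $F_*:=F_g(a_i)$. We have $g=(1-\mu)(-g)+\mu a_i$, where $\mu:=2g/(a_i+g)<1$ lies between $2g/(3t)$ and $2g/t$. We claim that
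\begin{equation}
F_--F_+\ge\mu\Big(\frac{F_++F_-}4-3F_*\Big). \label{eqn:three}
\end{equation}
If $F_-\ge\frac12$, this holds because $F_+\le14\Lambda\le\frac16$. Otherwise, log-concavity gives
\begin{equation}
1-F_+\ge(1-F_-)\Big(\frac{1-F_*}{1-F_-}\Big)^{\mu}\ge(1-F_-)\big(1+\mu(F_--2F_*)\big),
\end{equation}
so that $F_--F_+\ge\mu(F_-/2-2F_*)$. It also gives $F_+\le\max\{F_-,F_*\}\le F_-+F_*$, and \eqref{eqn:three} follows.

Now pair the sections of $\calU_i$ at heights $g$ and $-g$. By \eqref{eqn:three},
\begin{align}
t\ip{\bu_i}{\bB_i}&\le t\int_0^tg\,m_g(F_+-F_-)\phi(g)\,\rmd g+t\phi(t)\nonumber\\
&\le-\frac16\int_0^tg^2m_g(F_++F_-)\phi(g)\,\rmd g+3\eta_0\Lambda+t\phi(t). \label{eqn:pair}
\end{align}
Put $g_0:=1/2240$. By \eqref{eqn:sections}, the heights in $[-g_0,g_0]$ contribute at most $14g_0\Lambda$ to $Q_i$. The heights outside $[-t,t]$ contribute at most $\rme^{-t^2/2}$. The last integral in \eqref{eqn:pair} is therefore at least $g_0^2(Q_i-14g_0\Lambda-\rme^{-t^2/2})$. Moreover, for large $t$,
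\begin{equation}
\sum_iq_iQ_i=\frac12\Big(\sum_iq_i\Big)^2-\frac12\sum_iq_i^2\ge\frac{\Lambda^2}{40}.
\end{equation}
Multiply \eqref{eqn:pair} by $\beta_i/t$, sum over $i$ and use \eqref{eqn:weights}. This gives
\begin{equation}
\Sigma\le-\frac{g_0^2}6\Big(\frac1{40}-28g_0\Big)\Lambda^2+6\eta_0\Lambda^2+Ct\rme^{-t^2/2}\Lambda\le-\frac{g_0^2}{960}\Lambda^2 \label{eqn:upper}
\end{equation}
for small $\eta_0$ and large $t$.

\emph{Step 3: A lower bound on $\Sigma$.} Let $\be$ be a unit vector orthogonal to $\bu_i$. By symmetry, $\int_{\calH_i}\ip{\bxi}{\be}\,\rmd\nu=0$. Hence \eqref{eqn:delta} and the Cauchy-Schwarz inequality give
\begin{equation}
|\ip{\bb_i}{\be}|=\Big|\int_{\calH_i\cap\calU_i}\ip{\bxi}{\be}\,\rmd\nu\Big|\le\sqrt\delta\,p_i.
\end{equation}
Thus $\|\bb_i-\beta_i\bu_i\|\le\sqrt\delta\,p_i$ and $\|\bb_i\|\le3tp_i$. For any unit vector $\be$ and any $z>0$ we have $\ip{\bB_i}{\be}\le z\Lambda+\phi(z)$. Taking $z=\sqrt{2\log(1/\Lambda)}$ shows that $\|\bB_i\|\le C\Lambda\sqrt{\log(1/\Lambda)}$. Finally,
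\begin{equation}
\sum_i\ip{\bb_i}{\bB_i}=\frac12\Big\|\sum_i\bb_i\Big\|^2-\frac12\sum_i\|\bb_i\|^2\ge-5t^2\rme^{-t^2/2}\Lambda.
\end{equation}
Combining these estimates with $\Lambda\ge\rme^{-t^2/3}$, we obtain
\begin{equation}
\Sigma\ge-\Big(5t^2\rme^{-t^2/6}+C\sqrt{\delta\log(1/\Lambda)}\Big)\Lambda^2.
\end{equation}
Here $\delta\log(1/\Lambda)\le14\Lambda\log(1/\Lambda)+t^2\rme^{-t}$, which is as small as we wish for small $\eta_0$ and large $t$. This contradicts \eqref{eqn:upper} and proves \eqref{eqn:claim}.
\end{proof}

\section{Proof of Lemma~\ref{lem:caps}}\label{app:caps}
Constants in this appendix depend only on $\eta$ and on the compact set containing $\rho$. We take $D$ large and $D/n$ small. Put $d:=n-1$ and
\begin{equation}
\sigma:=\sqrt{1-\rho^2},\qquad\lambda_0:=\frac{n\rho}{\sigma^2},\qquad t:=4\sqrt{D/\eta},\qquad\tau:=\frac t{\lambda_0\sigma},\qquad\Gamma:=\sqrt{1+\tau^2(d+8t^2)}.
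\end{equation}
Then $\tau\asymp\sqrt D/n$ and $\Gamma=1+\frac12n\tau^2+O(D^2/n^2)$. Hence
\begin{equation}
\lambda_0\rho(\Gamma-1)=\frac{t^2}2+O(D^2/n). \label{eqn:Gamma}
\end{equation}

\emph{Step 1: Half-spaces in a tangent space.} Let $\by$ be a uniformly random unit vector. Write $\bx_i=\rho_i\by+\sigma_i\bu_i$, where $\rho_i=\ip{\bx_i}{\by}$, $\sigma_i=\sqrt{1-\rho_i^2}$, and $\bu_i$ is a unit vector in $\by^\perp$. Define
\begin{equation}
\calH_i:=\{\bxi\in\by^\perp:\ip{\by+\tau\bxi}{\bx_i}\ge\rho\Gamma\}=\{\bxi\in\by^\perp:\ip{\bxi}{\bu_i}\ge t_i\},\qquad t_i:=\frac{\rho\Gamma-\rho_i}{\tau\sigma_i}.
\end{equation}
Call $i$ \emph{active} if $t\le t_i\le t+1$. Let $p_i(\by):=\Phi(-t_i)$ for active $i$, and $p_i(\by):=0$ otherwise. Put $\Lambda(\by):=\sum_ip_i(\by)$ and $\bar\Lambda:=\bbE\Lambda(\by)$.

The map $\rho_i\mapsto t_i$ has derivative $(\rho\Gamma\rho_i-1)/(\tau\sigma_i^3)<0$. The active values of $\rho_i$ thus form an interval of length $\asymp\tau$, on which $\rho_i=\rho+O(D/n)$. On this interval, \eqref{eqn:Gamma} gives
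\begin{equation}
\log\frac{f(\rho_i)}{f(\rho)}=\lambda_0(\rho-\rho_i)+O\Big(\frac{D^2}n\Big)=tt_i-\frac{t^2}2+O\Big(\frac{D^2}n\Big)=\frac{t_i^2}2+O\Big(1+\frac{D^2}n\Big).
\end{equation}
We also have $\Phi(-t_i)\asymp\rme^{-t_i^2/2}/t$ and $f(\rho)\tau/t\asymp\Omega(\rho)$. Integrating over $\rho_i$ yields
\begin{equation}
\bar\Lambda=\theta\,\rme^{O(1+D^2/n)}. \label{eqn:mean}
\end{equation}
In particular, $\bar\Lambda\ge\rme^{-2D/\eta}\ge2\rme^{-t^2/4}$.

\emph{Step 2: A random point inside a cap.} Draw the pair $(i,\by)$ with density $p_i(\by)/\bar\Lambda$ relative to counting measure and the uniform distribution. The marginal of $i$ is uniform. Draw $v$ independently and uniformly from $[(1-\frac23\eta)D,(1-\frac13\eta)D]$. Let $\bzeta$ be standard Gaussian in the orthogonal complement of $\by$ and $\bu_i$. Put
\begin{equation}
a_i:=t_i+v/t\in[t+2,2t],\qquad\bw:=\by+\tau(\bzeta+a_i\bu_i).
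\end{equation}
If $\|\bzeta\|^2\le d+4t^2$, then $\|\bw\|\le\Gamma$. If in addition $\bzeta+a_i\bu_i\in\calH_j$, then $\hat\bw\in\calC_j$.

The event $\Lambda(\by)\ge\bar\Lambda/2$ contributes at least half of $\bbE\Lambda(\by)$, so it has probability at least $\frac12$ in this experiment. On this event, apply Lemma~\ref{lem:gauss} to the active indices, for each fixed $\by$ and $v$. Let $\calF$ be the event
\begin{equation}
n-2-2t\sqrt n\le\|\bzeta\|^2\le d+4t^2.
\end{equation}
The first inequality fails with probability at most $\rme^{-t^2}=\rme^{-16D/\eta}$, by the chi-square bound $\Pr(\chi^2_k\le k-2t\sqrt k)\le\rme^{-t^2}$ of~\cite[Lemma~1]{LM}. Using \eqref{eqn:mean} and $\bar\Lambda\ge\rme^{-2D/\eta}$, we conclude that
\begin{equation}
\Pr\Big(\calF,\ \hat\bw\in\bigcup_{j<i}\calC_j\Big)\ge\frac{c_0}4\min\{\bar\Lambda,1\}-\rme^{-t^2}\ge c\,\theta\,\rme^{-CD^2/n}. \label{eqn:hit}
\end{equation}

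\emph{Step 3: The depth of the point.} Let $v'$ be the depth of $\hat\bw$ in $\calC_i$. We have $\ip{\bw}{\bx_i}=\rho\Gamma+\tau\sigma_iv/t$. On $\calF$ we also have $\Gamma^2-\|\bw\|^2=O(\tau^2t\sqrt n)=O((D/n)^{3/2})$. Together with \eqref{eqn:cap}, this gives
\begin{equation}
\ip{\hat\bw}{\bx_i}=\rho+\frac v{\lambda_0}+O\big((D/n)^{3/2}\big),\qquad v'=v+O\big(D\sqrt{D/n}\big).
\end{equation}
As $D/n$ is small, $v'$ lies in $[(1-\eta)D,D]$. Next, fix $i$, $\by$ and $\bzeta$ for which $\calF$ holds. Then
\begin{equation}
\frac{\partial}{\partial v}\ip{\hat\bw}{\bx_i}=\frac\tau t\Big(\frac{\sigma_i}{\|\bw\|}-\frac{\tau a_i\ip{\bw}{\bx_i}}{\|\bw\|^3}\Big)=\frac{1+O(D/n)}{\lambda_0},
\end{equation}
and so $\partial v'/\partial v\ge\frac12$. Hence, given $i$, the law of $v'$ restricted to $\calF$ has density at most $C/D$.

Given $i$, the experiment and the event $\calF$ are invariant under the rotations that fix $\bx_i$. Conditionally on $i$, $\calF$ and $v'$, the point $\hat\bw$ is therefore uniform among the points of depth $v'$ in $\calC_i$. It follows that
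\begin{equation}
\Pr\Big(\calF,\ \hat\bw\in\bigcup_{j<i}\calC_j\Big)\le\frac CD\cdot\frac1N\sum_{i=1}^N\int_{(1-\eta)D}^Dh_i(v')\,\rmd v'.
\end{equation}
Comparison with \eqref{eqn:hit} proves the lemma.\qed

\end{document}
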